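\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\title{Learning on the fly with finite memory:\\ sharp regret bounds for a toy problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fefferman, Guill\'en Pegueroles, Rowley and Weber found the strategies of least worst-case regret for steering a one-dimensional Brownian particle with unknown constant drift at quadratic cost. Their strategies store one real number. We determine what is lost if the controller has only $n$ memory states, assuming that it has a clock, may randomize, and sees the current position exactly. On any fixed horizon, the best multiplicative regret and the best fuel tax regret exceed their unrestricted optima by amounts of exact order $n^{-4/3}$. The same holds for additive regret after an observation period of positive length. With no memory at all, the best multiplicative and fuel tax regrets tend to $5/4$ and $4/3$ as the horizon tends to infinity, and linear feedback attains these limits. If the horizon tends to infinity first and $n$ second, the best multiplicative regret is $1+(\frac13+o(1))(\log n/n)^2$.
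\end{abstract}

\section{Motivation and introduction}

A controller that learns has to remember something. We ask how much it has to remember, in a problem where the best possible performance is known exactly.

That problem is due to Fefferman, Guill\'en Pegueroles, Rowley and Weber~\cite{FGRW}. A particle moves on the line with an unknown constant drift, and the controller competes with an opponent who knows the drift. For three notions of regret, the optimal strategy turns out to depend on the past only through one real number. These regrets cannot be lowered, but one may hope to obtain them with less memory. Later work treats noisy sensors in several dimensions~\cite{GGFR} and an unknown growth rate~\cite{CEFR1,CEFR2}. It too allows real-valued memory, and we know of no earlier bound on regret in terms of memory for any of these problems.

Estimation with finite memory has a long history; see \cite{RT,Hellman}, the survey~\cite{BOS}, and the recent paper~\cite{WWD}. There the finite state is all that survives from one sample to the next. In our problem the position of the particle survives as well, and the controller may steer it in order to leave itself a message. Such signaling can make nonlinear strategies better than linear ones, as in \cite{Wit,LM}. Limits on communication, as opposed to storage, in learning a linear regulator are studied in~\cite{HKH}.

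This article treats controllers with $n$ memory states that have a clock, may randomize, and see the current position exactly. For a fixed horizon, their least regret exceeds the optimum of~\cite{FGRW} by an amount of order $n^{-4/3}$, with constants depending on the horizon (Theorem~\ref{thm:fixed}). This holds for all three notions of regret; as in~\cite{FGRW}, additive regret requires an initial observation period. Thus
\[
\tfrac34\log_2(1/\eps)+O(1)
\]
bits are necessary and sufficient to come within $\eps$ of the optimum. We also find the exact limiting regrets of memoryless control on long horizons (Theorem~\ref{thm:none}), and the leading term, with its constant, of the long-horizon excess multiplicative regret for large $n$ (Theorem~\ref{thm:long}).

Rounding one real number to $n$ values would suggest the rate $n^{-2}$. The exponent $4/3$ arises because the number must be kept up to date. It is essentially a time integral of the position. If we update it at intervals $h$ and round with spacing $\delta\approx 1/n$, then each step adds rounding variance about $\delta^2$ and misses the area under a Brownian bridge, which has variance about $h^3$. The total $\delta^2/h+h^2$ is at best of order $\delta^{4/3}$. Our lower bound shows that no other use of the memory, or of the particle, does better.

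\section{The toy problem with finite memory}

The position obeys
\begin{equation}\label{eq:dyn}
dq=(a+u)\,dt+dW,\qquad q(0)=0,
\end{equation}
where $W$ is standard Brownian motion and $a\in\mathbb R$ is unknown. We are given times $0\le T_0<T$, and the control $u$ must vanish before $T_0$. What the controller learns about $a$ is contained in the process
\[
\xi(t)=q(t)-\int_0^t u=at+W(t).
\]
Let $\omega$ be a random seed, uniform on $[0,1]$ and independent of $W$. A \emph{strategy} $\Q$ specifies $u$ as a progressively measurable functional of $\omega$ and $\xi$, without reference to $a$. Its expected cost is
\[
J_\Q(a)=E_a\int_{T_0}^T(q^2+u^2)\,dt .
\]
We consider only strategies for which this is finite for every $a$, since the others have infinite regret.

We say that $\Q$ has \emph{$n$ states} if there is a progressively measurable functional $M(t)\in\{1,\dots,n\}$ of $\omega$ and $\xi$ such that $S(t)=(q(t),M(t),\omega)$ has two properties:
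\begin{itemize}
\item[(M1)] $u(t)=f(t,S(t))$ for a Borel function $f$.
\item[(M2)] For $s<t$, the state $S(t)$ is almost surely a Borel function of $S(s)$ and the increments $\xi(r)-\xi(s)$, $s\le r\le t$.
\end{itemize}
Property (M2) says that whatever is not recorded in the state at time $s$ is gone. There is no limit on how often the memory changes, on the size of the control, or on computation. The case $n=1$ is \emph{memoryless} feedback. Our lower bounds allow the whole seed to be consulted at all times. Our constructions use at most a fresh random number at each update.

\section{Notions of optimality}

Let $J^\lambda(a)$ be the least expected value of $\int_{T_0}^T(q^2+\lambda u^2)\,dt$ for an opponent who knows~$a$. For $T_0=0$, the classical formula \cite[Section~4]{FGRW} is
\begin{equation}\label{eq:opp}
J^\lambda(a)=\lambda^{3/2}(s-\tanh s)\,a^2+\lambda\log\cosh s,\qquad s=T\lambda^{-1/2}.
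\end{equation}
We use the three worst-case regrets of~\cite{FGRW}.

\paragraph{Additive regret}
This is $\sup_a\,[J_\Q(a)-J^1(a)]$. Here we always take $T_0>0$, because the optimal value diverges as $T_0\to0$.

\paragraph{Multiplicative regret}
This is $\sup_a J_\Q(a)/J^1(a)$, with $T_0=0$.

\paragraph{Fuel tax regret}
This is the infimum of all $\lambda\ge1$ such that $J_\Q(a)\le J^\lambda(a)$ for every $a$, again with $T_0=0$.

\medskip\noindent
We write $\AR_n(T_0,T)$, $\MR_n(T)$ and $\FR_n(T)$ for the infima of these regrets over strategies with $n$ states. The subscript $\infty$ denotes the infimum over all strategies.

\section{The Bayesian strategy and deviations from it}\label{sec:bayes}

In Sections \ref{sec:bayes}--\ref{sec:perf} we fix $T_0$, $T$ and a number $\tau\ge0$ with $T_0+\tau>0$. Positive constants $c,C$ depend only on these three numbers. In particular, they do not depend on $a$, $n$ or the strategy. Time integrals without limits are over $[T_0,T]$.

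\subsection{The cost of a deviation}

Put
\[
p(t)=\tanh(T-t),\qquad b(t)=1-\sech(T-t),\qquad \beta(t)=\frac{b(t)}{t+\tau}.
\]
The opponent's cost to go for $\lambda=1$ is $pq^2+2bqa+(T-t-p)a^2+\log\cosh(T-t)$. Applying It\^o's formula to it and completing the square gives, for every strategy,
\begin{equation}\label{eq:square}
J_\Q(a)-J^1(a)=E_a\int(u+pq+ba)^2\,dt .
\end{equation}
The Bayesian strategy $\B_\tau$ of~\cite{FGRW} is $u=-pq-\beta\xi$. We measure the deviation of any strategy from it by
\[
v=u+pq+\beta\xi .
\]
Since $u+pq+ba=v+\beta(\tau a-W)$, we have
\begin{align}
J_{\B_\tau}(a)-J^1(a)&=\int\beta^2(\tau^2a^2+t)\,dt,\label{eq:bayescost}\\
J_\Q(a)-J_{\B_\tau}(a)&=E_a\int v^2\,dt+2E_a\int\beta v\,(\tau a-W)\,dt.\label{eq:dev}
\end{align}
Suppose $\tau>0$, and give $a$ the normal prior $\mu_\tau$ with mean zero and variance $1/\tau$. The posterior mean of $a$ at time $t$ is $\xi/(t+\tau)$, so $\tau a-W=(t+\tau)a-\xi$ has posterior mean zero. Hence, whenever the average cost is finite,
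\begin{equation}\label{eq:avg}
\int_{\mathbb R}(J_\Q-J_{\B_\tau})\,d\mu_\tau=\int_{\mathbb R}\Big(E_a\int v^2\,dt\Big)\,d\mu_\tau(a).
\end{equation}

\subsection{The quantity to be remembered}

Define
\[
\Phi(t)=\exp\int_{T_0}^t\beta,\qquad g=\frac{p+\beta}{\Phi},\qquad
Y(t)=\int_{T_0}^t gq,\qquad Z(t)=\int_{T_0}^t\frac v\Phi .
\]
The functions $\beta$ and $g$ are smooth on $[T_0,T]$ and positive on $[T_0,T)$. The process $(\xi-q)/\Phi$ vanishes at $T_0$ and has derivative $gq-v/\Phi$. Therefore
\begin{equation}\label{eq:xi}
\xi=q+\Phi\,(Y-Z).
\end{equation}
For the Bayesian strategy $Z=0$, so that strategy needs to store only $Y$.

To remove $a$ from our estimates, let $\nu$ solve $\dot\nu=1-p\nu-\beta t$ with $\nu(T_0)=T_0$. Since $0\le p\le1$ and $\sech T\le1-\beta t\le1$, we have $ct\le\nu(t)\le t$. The process $x=q-a\nu$ satisfies
\begin{equation}\label{eq:x}
dx=(v-px-\beta W)\,dt+dW,\qquad x(T_0)=W(T_0).
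\end{equation}
Differentiating $(t-\nu)/\Phi$ also shows that
\begin{equation}\label{eq:ybar}
t=\nu(t)+\Phi(t)\bar y(t),\qquad\text{where }\bar y(t)=\int_{T_0}^tg\nu .
\end{equation}

\section{A lower bound for finite-state strategies}\label{sec:lower}

In this section we show that no strategy with $n$ states can follow the Bayesian strategy too closely.

\begin{proposition}\label{prop:lower}
For every strategy with $n$ states and every $a\in\mathbb R$,
\[
E_a\int v^2\,dt\ge c\,n^{-4/3}.
\]
\end{proposition}

We use two standard facts about relative entropy $H(\cdot\,|\,\cdot)$. First, if $\theta$ is progressively measurable, then
\begin{equation}\label{eq:girsanov}
H\Big(\text{law of }W+\int_0^\cdot\theta\ \Big|\ \text{law of }W\Big)\le\tfrac12E\|\theta\|_{L^2}^2
\end{equation}
on any finite time interval; see~\cite{Lehec}. Second, by Pinsker's inequality, the expectations of a $[0,1]$-valued function under two laws differ by at most $\sqrt{H/2}$.

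Fix $a$, and suppose that $E_a\int v^2\,dt\le\eps$ with $0<\eps\le1$. It suffices to prove $n\eps^{3/4}\ge c$. Let $T_1<T_2<T_3$ divide $[T_0,T]$ into four equal parts.

\subsection{Forgetting is cumulative}

Let $e(t)=W(t)-E[W(t)\mid S(t)]$ and $V(t)=E\,e(t)^2$. For $s<t$, let $\mathcal G$ be generated by $S(s)$ and the increments of $W$ on $[s,t]$. These increments are independent of $(S(s),W(s))$, so $E[e(s)\mid\mathcal G]=0$. By (M2),
\[
e(t)-e(s)=W(t)-W(s)-E[W(t)\mid S(t)]+E[W(s)\mid S(s)]
\]
is $\mathcal G$-measurable. Consequently,
\begin{equation}\label{eq:pyth}
V(t)-V(s)=E\big(e(t)-e(s)\big)^2 .
\end{equation}
(Losses from compressing a conditional mean are also added up over time in~\cite{WWD}.) By (M1), $\xi-v/\beta=-(u+pq)/\beta$ is a function of $S(t)$, so $V(t)\le E\,v(t)^2/\beta(t)^2$. Since $V$ is nondecreasing, integration over $[T_2,T_3]$ gives $V(T_2)\le C_1\eps$.

We now find a time shortly before which little has been forgotten, at every scale. Put $C_2=(C_1+1)/(T_2-T_1)$. Choose $t\in[T_0,T_2]$ at which $V(t)-C_2\eps t$ is within $\eps^2$ of its infimum on that interval. Comparison with $T_2$ shows that $t\ge T_1$. Comparison with $t-r$, together with \eqref{eq:pyth}, shows that
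\begin{equation}\label{eq:goodtime}
E\big(e(t)-e(t-r)\big)^2\le C\eps r\qquad\text{for }\eps\le r\le T_1-T_0 .
\end{equation}
We keep this $t$ fixed for the rest of the section.

\subsection{The remembered value is spread out}

By \eqref{eq:xi}, the random variable $X=E[\xi(t)\mid S(t)]-q(t)$ satisfies
\[
X=\Phi(t)\big(Y(t)-Z(t)\big)-e(t).
\]
It is a Borel function of $S(t)$, so it lies in a set $\mathcal C(q(t),\omega)$ of at most $n$ points. We show that its conditional law nevertheless changes little under small translations. The method is to compare $X$ with a conditionally Gaussian variable and then optimize the length of the comparison interval. It comes from work on densities of diffusions \cite{FP,DR}; see~\cite{Romito} for a hypoelliptic example.

Let $F(y;q,\omega)$ be a Borel function with values in $[0,1]$ and Lipschitz constant at most $1/\ell$ in $y$. We abbreviate $F(y;q(t),\omega)$ to $F(y)$. We claim that, for $0\le z\le2\ell$ and $r$ as in \eqref{eq:goodtime},
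\begin{equation}\label{eq:shift}
|E\,F(X+z)-E\,F(X)|\le C\Big(\frac{\sqrt{\eps r}}{\ell}+\sqrt r+\frac{\ell}{r^{3/2}}\Big).
\end{equation}

To see this, put $s=t-r$ and $X'=\Phi(t)(Y(t)-Z(s))-e(s)$. By Cauchy--Schwarz, $E(Z(t)-Z(s))^2\le C\eps r$. With \eqref{eq:goodtime} this gives $E|X-X'|\le C\sqrt{\eps r}$. Replacing $X$ by $X'$ therefore costs the first term of \eqref{eq:shift}.

Next, condition on $\omega$ and on $W$ up to time $s$. Write $\tilde x=x-x(s)$ on $[s,t]$. Up to additive constants fixed by the conditioning,
\[
q(t)=\tilde x(t),\qquad X'=\Phi(t)\int_s^tg\tilde x .
\]
Equation \eqref{eq:x} gives $\sup E\,x^2\le C$, and hence $E\int_s^t(v-px-\beta W)^2\le C(\eps+r)\le Cr$. We apply \eqref{eq:girsanov} and Pinsker's inequality conditionally, and then average. This lets us replace $\tilde x$ by an independent Brownian motion, at the cost of the second term of \eqref{eq:shift}.

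Finally, condition also on $\tilde x(t)$, which fixes the function $F$. The covariance of a Brownian bridge of length $r$ is nonnegative and has double integral $r^3/12$. Since $g\ge c$ on $[T_0,T_2]$, the variable $X'$ is now normal with variance at least $cr^3$. Translation by $z$ changes its law by at most $Czr^{-3/2}$ in total variation. This proves \eqref{eq:shift}.

For $\eps^{3/4}\le\ell\le(T_1-T_0)^2$, we may take $r=\min(\ell\eps^{-1/4},\ell^{1/2})$. Then \eqref{eq:shift} becomes
\begin{equation}\label{eq:shift2}
|E\,F(X+z)-E\,F(X)|\le C\big((\eps^{3/4}/\ell)^{1/2}+\ell^{1/4}\big).
\end{equation}

\subsection{Counting states}

The right side of \eqref{eq:shift2} is summable over dyadic scales. Let $\ell_i=2^iA\eps^{3/4}$. Choose constants $A\ge1$ large and $\ell_*\le(T_1-T_0)^2$ small, so that the sum of this right side over all $\ell_i\le\ell_*$ is at most $1/2$. The choice does not depend on $\eps$, because the sum is at most $C(A^{-1/2}+\ell_*^{1/4})$. Define
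\[
F_0(y)=\Big(1-\frac{\dist(y,\mathcal C(q(t),\omega))}{\ell_0}\Big)_+,\qquad
F_{i+1}(y)=\frac1{\ell_{i+1}}\int_0^{\ell_{i+1}}F_i(y+z)\,dz .
\]
Each $F_i$ takes values in $[0,1]$, has Lipschitz constant at most $1/\ell_i$, and has integral at most $n\ell_0$. Also $F_i\le n\ell_0/\ell_i$ and $F_0(X)=1$. Let $I$ be the first index with $\ell_I>\ell_*$. Applying \eqref{eq:shift2} to $F_0,\dots,F_{I-1}$ gives
\[
\tfrac12\le E\,F_I(X)\le nA\eps^{3/4}/\ell_* .
\]
This proves Proposition~\ref{prop:lower}.

\section{A finite-state strategy for an unknown parameter}\label{sec:construct}

We now construct a strategy that matches the lower bound. There are two obstacles to simply rounding $Y$. First, $a$ is unbounded, so $Y$ has no bounded range. We store it only modulo a period, and recover it by using $q$ as side information, as in Wyner--Ziv coding with nested lattices~\cite{ZSE}. Second, the last term of \eqref{eq:dev} is of first order in the error. We make it of second order by using the midpoint rule and unbiased rounding.

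Let $h=(T-T_0)/N$ for a large integer $N$, and set
\[
t_i=T_0+(i-\tfrac12)h\quad(1\le i\le N),\qquad\delta=h^{3/2},\qquad K=\lfloor h^{-1/6}\rfloor .
\]
We also write $t_0=T_0$ and $t_{N+1}=T$; sums over $t_i$ include only $1\le i\le N$. Define
\[
y(t)=\sum_{t_i\le t}h\,g(t_i)\nu(t_i),\qquad z(t)=\frac{y(t)}{\nu(t)}\,q(t),
\]
with $z=0$ before $t_1$. Thus $z(t)$ is a guess at the midpoint sum for $Y(t)$ that uses only the current position. Since $0\le y(t)\le Ct^2$ and $\nu\ge ct$, the function $y/\nu$ is bounded and has bounded derivative between the times $t_i$, uniformly in $h$.

For each \emph{level} $j=1,\dots,K$ we use a grid of spacing $\delta j^3\le h$. Let
\[
N_j=\Big\lceil\frac{12}{\delta j^2}\Big\rceil,\qquad L_j=\delta j^3N_j\in[12j,13j].
\]
Let $\psi_j$ be the triangular wave of period $L_j$ with slopes $\pm1$ and $\psi_j(s)=s$ for $|s|\le L_j/4$. A memory state consists of a level $j$ and a point $m\in\delta j^3\mathbb Z$ taken modulo $L_j$. The number of states is
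\begin{equation}\label{eq:count}
\sum_{j\le K}N_j\le2\pi^2/\delta+K\le21h^{-3/2}.
\end{equation}

The initial state is $j=1$, $m=m_0=0$. In state $(j,m)$, at a time $t\ge T_0$, we apply
\begin{equation}\label{eq:control}
u=-\kappa q-\beta\Phi w,\qquad\text{where }\kappa=p+\frac{\beta t}{\nu},\quad w(t)=\psi_j\big(m-z(t)\big).
\end{equation}
The memory changes only at $t_1,\dots,t_N$. At time $t_i$ we choose the level
\[
j_i=\min\big(K,\max(1,\lceil|w(t_i-)|\rceil)\big).
\]
We round $z(t_i)+w(t_i-)$ to one of the two adjacent points of $\delta j_i^3\mathbb Z$, using a fresh random number and probabilities that make the rounding unbiased. The result is
\[
m_i=z(t_i)+w(t_i-)+\zeta_i,\qquad|\zeta_i|\le\delta j_i^3\le h,
\]
where $\zeta_i$ has mean zero given the whole path $W$ and all earlier random numbers. We store $j_i$ and $m_i$ modulo $L_{j_i}$.

Between updates, the feedback \eqref{eq:control} is uniformly Lipschitz in $q$. Hence \eqref{eq:dyn} has a unique pathwise solution, and (M1) and (M2) hold.

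\section{Performance of the finite-state strategy}\label{sec:perf}

\begin{proposition}\label{prop:upper}
For all sufficiently large $n$ there is a strategy $\Q$ with $n$ states such that
\[
J_\Q(a)\le J_{\B_\tau}(a)+Cn^{-4/3}(1+\tau|a|)\qquad\text{for every }a\in\mathbb R .
\]
\end{proposition}

By \eqref{eq:count}, it suffices to prove this for the strategy of Section~\ref{sec:construct}, with $h$ small and $h^2$ in place of $n^{-4/3}$.

\subsection{The memory is almost always read correctly}

Let $W^*=\max_{[0,T]}|W|$. Since $\dot\nu=1-\kappa\nu$, the control \eqref{eq:control} gives
\begin{equation}\label{eq:x2}
dx=-(\kappa x+\beta\Phi w)\,dt+dW .
\end{equation}
We always have $|w|\le4K$, and hence $|x|\le C(K+W^*)$. Let $\mathcal E$ be the event that $W^*\le h^{-1/12}$ and that $W$ oscillates by at most $h^{1/4}$ on each $[t_i,t_{i+1}]$. By the reflection principle, $P(\mathcal E^c)\le C\exp(-ch^{-1/6})$. Put
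\[
R(t)=\sum_{t_i\le t}\zeta_i,\qquad
\tilde w(t)=\sum_{t_i\le t}h\,g(t_i)x(t_i)-\frac{y(t)}{\nu(t)}x(t)+R(t).
\]
Note that $|R|\le T$, and that $\tilde w$ is unchanged if $x$ is replaced by $q$.

We claim that on $\mathcal E$,
\begin{equation}\label{eq:decode}
w(t)=m_i-z(t)=\tilde w(t)\ \text{ on }[t_i,t_{i+1}),\qquad j_i\le C(1+W^*).
\end{equation}
For $i=0$ all three functions vanish and the level is $1$. Suppose the equalities hold before $t_i$. The jump of $z$ at $t_i$ is $h\,g(t_i)q(t_i)$, so
\[
m_i=m_{i-1}+h\,g(t_i)q(t_i)+\zeta_i .
\]
Hence $m_i-z=\tilde w$ on $[t_i,t_{i+1})$. Before $t_i$ we have $|w(t)|\le T+C\sup_{r\le t}|x(r)|$. Gronwall's inequality in \eqref{eq:x2} then gives $|w(t_i-)|\le C(1+W^*)$, with $C$ independent of $i$. On $\mathcal E$ this is less than $K$ for small $h$. Therefore
\[
|w(t_i-)|\le j_i\le C(1+W^*),\qquad|\tilde w(t_i)|\le j_i+h .
\]
On $[t_i,t_{i+1})$, equation \eqref{eq:x2} and the bounds on $y/\nu$ show that $\tilde w$ changes by at most $C(hK+h^{1/4})\le1$. Thus $|\tilde w|\le3j_i\le L_{j_i}/4$ there, and $w=\psi_{j_i}(\tilde w)=\tilde w$. This proves \eqref{eq:decode}.

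Since $j_i\le K$ off $\mathcal E$, it follows that $E\,j_i^6\le C$. The $\zeta_i$ are martingale differences given $W$, so
\begin{equation}\label{eq:R}
E[R(t)\mid W]=0,\qquad E\,R(t)^2\le CN\delta^2\le Ch^2 .
\end{equation}

\subsection{The error in the integral}

By \eqref{eq:ybar}, the control \eqref{eq:control} can be written as $u=-pq-\beta\,(q+\Phi(Y+\eta))$, where
\[
\eta(t)=w(t)+\frac{\bar y(t)}{\nu(t)}x(t)-\int_{T_0}^tgx .
\]
By \eqref{eq:xi}, $v=-\beta\Phi(\eta+Z)$, so $(\Phi Z)'=-\beta\Phi\eta$ and
\begin{equation}\label{eq:veta}
v(t)=-\beta(t)\Phi(t)\eta(t)+\beta(t)\int_{T_0}^t\beta\Phi\eta .
\end{equation}
In particular $\|v\|\le C\|\eta\|$, where $\|\cdot\|$ is the norm of $L^2[T_0,T]$.

Let $\chi(t)=\sum_{t_i\le t}h-(t-T_0)$. Because the $t_i$ are midpoints, $|\chi|\le h/2$ and $|\int_{T_0}^t\chi|\le h^2/8$. On $\mathcal E$, equation \eqref{eq:decode} says that $\eta(t)=\Lambda_t[x]+R(t)$, where
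\begin{align*}
\Lambda_t[f]&=\int_{(T_0,t]}g(r)\Big(f(r)-\frac{\nu(r)}{\nu(t)}f(t)\Big)\,d\chi(r)\\
&=-\int_{T_0}^t\chi\,d(gf)+\frac{f(t)}{\nu(t)}\int_{T_0}^t\chi\,d(g\nu).
\end{align*}
There are no boundary terms, since $\chi(T_0)=0$ and the first integrand vanishes at $r=t$. The last integral is at most $Ch\nu(t)$ in absolute value. It is also $O(h^2)$, by a second integration by parts.

Write $x=x^0+x^1$, where $x^0$ solves \eqref{eq:x} with $v=0$. Then $x^1(T_0)=0$ and $\dot x^1=v-px^1$, so
\begin{equation}\label{eq:x1}
|\Lambda_t[x^1]|\le Ch\|v\|\le Ch\|\eta\| .
\end{equation}
The process $x^0$ is centered and Gaussian, and the It\^o isometry gives $E\,\Lambda_t[x^0]^2\le Ch^2$. For $s\in[T_0,T]$, the function $f_s(r)=E[x^0(r)W(s)]$ satisfies
\[
f_s(T_0)=T_0,\qquad f_s'(r)=-pf_s-\beta\min(r,s)+1_{\{r<s\}} .
\]
Thus $|f_s|\le C\nu$, and $(gf_s)'$ has supremum and total variation at most $C$. A second integration by parts gives $E[\Lambda_t[x^0]W(s)]=\Lambda_t[f_s]=O(h^2)$.

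Combining these facts with \eqref{eq:R}, we find that $\eta^0(t)=\Lambda_t[x^0]+R(t)$ satisfies
\begin{equation}\label{eq:eta0}
E\,\eta^0(t)=0,\qquad E\,\eta^0(t)^2\le Ch^2,\qquad|E\,\eta^0(t)W(s)|\le Ch^2
\end{equation}
for all $s,t\in[T_0,T]$. On $\mathcal E$, estimate \eqref{eq:x1} gives $\|\eta-\eta^0\|\le Ch\|\eta\|$, and so $\|\eta-\eta^0\|\le Ch\|\eta^0\|$ for small $h$. Off $\mathcal E$, both functions are bounded by $C(K+W^*)$. Hence
\begin{equation}\label{eq:rem}
E\|\eta-\eta^0\|^2\le Ch^4+CK^2P(\mathcal E^c)^{1/2}\le Ch^4 .
\end{equation}

We now substitute \eqref{eq:veta} into \eqref{eq:dev}. The term $E\|v\|^2$ is at most $Ch^2$. In the cross term, $\eta^0$ contributes at most $Ch^2$ by \eqref{eq:eta0}. The remainder $\eta-\eta^0$ contributes at most $Ch^2(1+\tau|a|)$ by \eqref{eq:rem} and Cauchy--Schwarz. This proves Proposition~\ref{prop:upper}.

\section{Results for a fixed horizon}

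By \eqref{eq:avg} and the two propositions, the best strategy with $n$ states has excess Bayesian cost of order $n^{-4/3}$ for each prior $\mu_\tau$. We now transfer this to the agnostic problems.

\begin{theorem}\label{thm:fixed}
Fix $T>0$ and, for additive regret, fix $T_0\in(0,T)$. There are positive constants $c,C,n_0$, depending only on these times, such that for $n\ge n_0$ each of
\[
\MR_n(T)-\MR_\infty(T),\qquad\FR_n(T)-\FR_\infty(T),\qquad\AR_n(T_0,T)-\AR_\infty(T_0,T)
\]
lies between $c\,n^{-4/3}$ and $C\,n^{-4/3}$.
\end{theorem}

\subsection{Multiplicative and fuel tax regret}

Here $T_0=0$. Let $G_\theta=\theta J^1$ for multiplicative regret and $G_\theta=J^\theta$ for fuel tax regret. In both cases the regret of $\Q$ is the least $\theta$ with $J_\Q\le G_\theta$, and
\[
G_\theta(a)=A(\theta)a^2+B(\theta),\qquad A'>0,\quad B'>0 .
\]
For the fuel tax, positivity follows from \eqref{eq:opp}. Indeed, as functions of $s$, both $2B'$ and $\theta^{-1/2}A'$ vanish at zero. Their $s$-derivatives are $\tanh s-s\sech^2s$ and $\tanh s\,(\tanh s-s\sech^2s)$, which are positive.

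Following~\cite{FGRW}, we choose $\tau>0$ and $\theta_*>1$ so that $J_{\B_\tau}=G_{\theta_*}$. These parameters are computed numerically there, so we check that they exist. Define $\theta(\tau)$ by $A(\theta(\tau))=A(1)+\int\beta^2\tau^2$. For the fuel tax this is possible because
\[
A(1)+\int\beta^2\tau^2\le A(1)+\int b^2=2\int b<\frac{T^3}3=A(\infty).
\]
In both cases $\theta(\tau)>1$ is continuous and increasing. The quantity $B(\theta(\tau))-B(1)-\int\beta^2t$ tends to $-\infty$ as $\tau\to0$ and is positive for large $\tau$. By \eqref{eq:bayescost}, any zero gives the required parameters.

If $J_\Q\le G_\theta$, then \eqref{eq:avg} gives
\[
\inf_aE_a\int v^2\,dt\le\frac{A(\theta)-A(\theta_*)}{\tau}+B(\theta)-B(\theta_*).
\]
Thus $\theta\ge\theta_*$, and $\theta_*$ is the unrestricted optimum. If $\Q$ has $n$ states, Proposition~\ref{prop:lower} gives $\theta\ge\theta_*+cn^{-4/3}$. Conversely, the strategy of Proposition~\ref{prop:upper} satisfies $J_\Q\le G_{\theta_*+Cn^{-4/3}}$ for large $n$, because $A'(\theta_*)$ and $B'(\theta_*)$ are positive.

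\subsection{Additive regret}

Here $T_0>0$. By \eqref{eq:bayescost}, the strategy $\B_0$ has constant additive regret $\rho_*=\int b^2/t\,dt$. Proposition~\ref{prop:upper} with $\tau=0$ gives a strategy with $n$ states and additive regret at most $\rho_*+Cn^{-4/3}$.

Conversely, suppose $\Q$ has additive regret $\rho<\infty$, and write $v_\tau$ for its deviation from $\B_\tau$. Averaging over $a\sim\mu_\tau$, we obtain from \eqref{eq:bayescost} and \eqref{eq:avg} that
\[
E\int v_\tau^2\,dt\le\rho-\int\frac{b^2}{t+\tau}\,dt,
\qquad\text{while}\qquad
E\int(v_0-v_\tau)^2\,dt=\int\frac{b^2\tau}{t(t+\tau)}\,dt .
\]
Letting $\tau\to0$ gives $\inf_aE_a\int v_0^2\,dt\le\rho-\rho_*$. Thus $\rho_*$ is the unrestricted optimum. If $\Q$ has $n$ states, then $\rho\ge\rho_*+cn^{-4/3}$, because Proposition~\ref{prop:lower} is uniform in $a$. This completes the proof of Theorem~\ref{thm:fixed}.

\section{Results for long horizons}

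In this section $T_0=0$ and $T\to\infty$. For fixed $\lambda$, formula \eqref{eq:opp} gives
\begin{equation}\label{eq:longopp}
J^\lambda(a)=(1+o(1))\,T\,(\lambda a^2+\sqrt\lambda)
\end{equation}
uniformly in $a$. By \eqref{eq:bayescost}, $J_{\B_1}(a)-J^1(a)=O(a^2+\log T)$, so $\MR_\infty(T)$ and $\FR_\infty(T)$ tend to~$1$. With finite memory a gap remains. The lower bounds below use only (M1).

\subsection{How much the particle can store}

For $k>0$, let $\Gamma_t$ be the centered normal law with variance $\Sigma_t=(1-e^{-2kt})/(2k)$. This is the law at time $t$ of the Ornstein--Uhlenbeck process $dq=-kq\,dt+dW$ started at zero.

\begin{lemma}\label{lem:entropy}
Fix a strategy, $a$, and the seed $\omega$. Let $P_t$ be the law of $q(t)$. For $T'\le T$,
\[
\int_0^{T'}H(P_t\,|\,\Gamma_t)\,dt\le\frac1k\,E\int_0^{T'}(a+u+kq)^2\,dt .
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Let $H_*$ be the relative entropy of the path $q$ on $[0,T']$ with respect to the Ornstein--Uhlenbeck process. The path $q$ solves the Ornstein--Uhlenbeck equation driven by $W+\int_0^\cdot(a+u+kq)$. By \eqref{eq:girsanov} and data processing, $H_*\le\frac12E\int_0^{T'}(a+u+kq)^2$.

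We use the following Gaussian H\"older inequality \cite[Theorem~1(i)]{CDP}. If the correlation matrix of a centered Gaussian vector $(X_i)$ has operator norm at most $r$, then $E\prod f_i(X_i)^{1/r}\le\prod(E\,f_i(X_i))^{1/r}$ for all measurable $f_i\ge0$.

Sample at the times $s_i=s+i\Delta\le T'$, $i\ge0$, where $0<s\le\Delta$. The Ornstein--Uhlenbeck correlations lie in $[0,e^{-k|i-j|\Delta}]$, so we may take $r=\coth(k\Delta/2)$. With $f_i=dP_{s_i}/d\Gamma_{s_i}$, the variational formula for relative entropy gives $\sum_iH(P_{s_i}|\Gamma_{s_i})\le rH_*$. Integrate over $s$ and let $\Delta\to0$. Since $r\Delta\to2/k$, the lemma follows.
\end{proof}

\subsection{No memory}

\begin{theorem}\label{thm:none}
As $T\to\infty$, we have $\MR_1(T)\to5/4$ and $\FR_1(T)\to4/3$. The feedbacks $u=-2q$ and $u=-\sqrt3\,q$, respectively, attain these limits.
\end{theorem}

\begin{proof}
Under $u=-kq$ we have $E\,q^2\le a^2/k^2+1/(2k)$. The cost is therefore at most $T\rho_k(a)$, where
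\[
\rho_k(a)=(1+k^{-2})a^2+\tfrac12(k+k^{-1}).
\]
Since $\rho_2(a)=\frac54(a^2+1)$ and $\rho_{\sqrt3}(a)=\frac43a^2+\sqrt{4/3}$, the upper bounds follow from \eqref{eq:longopp}.

For the lower bounds we estimate a mutual information in two ways, as in~\cite{BB}. Let $a$ be centered normal with variance $\sigma^2$. Consider memoryless strategies whose average costs are $O(T)$ along a sequence $T\to\infty$. Choose $T'\in[T-\sqrt T,T]$ with $E\,q(T')^2=O(\sqrt T)$. Let $\langle\cdot\rangle$ denote the average over $a$, $\omega$, $W$ and an independent uniform time $t\in[0,T']$. It\^o's formula for $aq$ and $q^2$ gives
\begin{equation}\label{eq:moments}
\langle a(a+u)\rangle\to0,\qquad2\langle q(a+u)\rangle\to-1 .
\end{equation}
Passing to a subsequence, we may assume that $\langle q^2\rangle\to V$ and $\langle(a+u)^2\rangle\to D$. Both limits are positive, by \eqref{eq:moments} and Cauchy--Schwarz. Moreover,
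\[
\langle au\rangle\to-\sigma^2,\qquad\langle u^2\rangle\to\sigma^2+D,\qquad\langle(a+u+kq)^2\rangle\to D-k+k^2V .
\]

The best linear estimate of $a$ from $u$ has mean square error tending to $\sigma^2D/(\sigma^2+D)$. Since $a$ is normal, the mutual information satisfies
\[
I(a;u)\ge\tfrac12\log(1+\sigma^2/D)-o(1).
\]
On the other hand, $u$ is a function of $(t,q,\omega)$, and $a$ is independent of $(t,\omega)$. Using Lemma~\ref{lem:entropy} and $\Sigma_t\le1/(2k)$, we get
\begin{align*}
I(a;u)&\le I(a;q\mid t,\omega)\le\big\langle H(P_t\,|\,N(0,V))\big\rangle\\
&\le\big\langle H(P_t\,|\,\Gamma_t)\big\rangle+\Big\langle\tfrac12\log\frac V{\Sigma_t}-kq^2+\frac{q^2}{2V}\Big\rangle
\le\frac Dk-\frac12+\frac12\log(2kV)+o(1).
\end{align*}
Take $k=2D$. The two estimates give $4DV\ge1+\sigma^2/D$. The limiting average cost per unit time is thus at least
\[
\sigma^2+D+V\ge\rho_{2D}(\sigma)\ge\min_{k>0}\rho_k(\sigma).
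\]
The function $k\mapsto\rho_k(\sigma)$ is convex, with its minimum where $k^3-k=4\sigma^2$. For $\sigma^2=3/2$ the minimum is $\frac54(\sigma^2+1)$. For $\sigma^2=\sqrt3/2$ it is $\frac43\sigma^2+\sqrt{4/3}$. By \eqref{eq:longopp}, these values exclude limiting regrets below $5/4$ and $4/3$, respectively.
\end{proof}

\subsection{Many states}

On a long horizon there is time to learn $a$ accurately, and the problem becomes one of quantizing it. The constant below comes from the classical mean square error $\Delta^2/12$ of a dithered grid with spacing $\Delta$, applied in the variable $\arsinh a$. See~\cite{GN} for dithering and companding.

\begin{theorem}\label{thm:long}
As $n\to\infty$, both $\liminf_{T\to\infty}\MR_n(T)$ and $\limsup_{T\to\infty}\MR_n(T)$ equal
\[
1+\Big(\frac13+o(1)\Big)\Big(\frac{\log n}{n}\Big)^2 .
\]
\end{theorem}

\begin{proof}
Let $n(\gamma)=\log(1/\gamma)/\sqrt{12\gamma}$. If $\gamma=\theta(\log n/n)^2$ with $\theta>0$ fixed, then $n(\gamma)\sim n/\sqrt{3\theta}$. It therefore suffices to prove two statements as $\gamma\to0$. A lower limit below $1+\gamma$ requires $(1-o(1))n(\gamma)$ states, and $(1+o(1))n(\gamma)$ states give an upper limit of at most $1+(1+o(1))\gamma$.

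\smallskip
\emph{Lower bound.} Suppose $\liminf_T\MR_n(T)<1+\gamma$. On $[0,T']$ with $T'=T-\sqrt T$, both $1-p$ and $1-b$ are at most $2e^{-\sqrt T}$. By \eqref{eq:square} and \eqref{eq:longopp}, for some large $T$ there is a strategy with $n$ states such that
\begin{equation}\label{eq:quant}
\frac1{T'}E_a\int_0^{T'}(a+u+q)^2\,dt\le\gamma(1+a^2)\qquad\text{for all }a .
\end{equation}
Let $\Pi_a$ be the law of $(t,q(t),\omega)$, with $t$ uniform on $[0,T']$. Let $\Pi$ be the corresponding law when $q(t)$ is drawn from $\Gamma_t$ with $k=1$, independently of $\omega$. Lemma~\ref{lem:entropy} gives $H(\Pi_a|\Pi)\le\gamma(1+a^2)$.

Fix $0<\eta<1/20$ and take $\gamma$ small. Write $a=\sinh\alpha$, and define $L>0$ by $\cosh L=\eta/\sqrt\gamma$. For $|\alpha|\le L$, the laws $\Pi_a$ and $\Pi$ are within $\eta$ in total variation. Given $(t,q,\omega)$, the quantity $-u-q$ has at most $n$ possible values, which we write as $\sinh\alpha_1,\dots,\sinh\alpha_n$. Put
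\[
r(\alpha)=\min\big(2,\ \gamma^{-1/2}\min_i|\alpha-\alpha_i|\big).
\]
Since $\cosh(\alpha+s)\ge e^{-|s|}\cosh\alpha$, we have $|a+u+q|\ge e^{-2\sqrt\gamma}\sqrt\gamma\,r(\alpha)\cosh\alpha$. Using \eqref{eq:quant} and then changing the law from $\Pi_a$ to $\Pi$, we obtain
\[
\int r(\alpha)^2\,d\Pi\le e^{4\sqrt\gamma}+4\eta\qquad(|\alpha|\le L).
\]
Let $U=L/(n\sqrt\gamma)$. For fixed $(t,q,\omega)$ and $s<2$, the proportion of $\alpha\in[-L,L]$ with $r(\alpha)\le s$ is at most $s/U$. Averaging over $\alpha$ therefore gives
\[
\tfrac13\min(U,2)^2\le\int_0^22s\,(1-s/U)_+\,ds\le e^{4\sqrt\gamma}+4\eta .
\]
The right side is less than $4/3$ for small $\gamma$, so $U^2\le3(e^{4\sqrt\gamma}+4\eta)$. Since $L\sim\frac12\log(1/\gamma)$ and $\eta$ is arbitrary, $n\ge(1-o(1))n(\gamma)$.

\smallskip
\emph{Upper bound.} A \emph{mode} $(m,k)$, with $k\ge1$, is the feedback $u=-m-kq$. Its stationary cost per unit time is $1+a^2+d_{m,k}(a)^2$, where
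\[
d_{m,k}(a)=\Big(\frac{(a-m)^2}{k^2}+\frac{(k-1)^2}{2k}\Big)^{1/2}.
\]
The function $d_{m,k}$ is $1$-Lipschitz. Put $A=\gamma^{-1/2}$, $\Delta=\sqrt{12\gamma}$ and $N=\lceil1/\gamma\rceil$. For $i=1,\dots,N$, let the $i$th list consist of the following modes:
\begin{enumerate}
\item $(\sinh\alpha,1)$, for $\alpha\in\Delta(\mathbb Z+i/N)$ with $|\alpha|\le\arsinh A+\Delta$;
\item $(m,4^j)$, for integers $0\le j\le\log_2A$ and points $m\in8^j\mathbb Z$ within $8^j/2$ of the set $\{2^jA\le|a|\le2^{j+1}A\}$;
\item $(0,2A)$.
\end{enumerate}
Each list has $n(\gamma)+O(A)=(1+o(1))n(\gamma)$ modes. Let $d_i(a)$ be the minimum of $d_{m,k}(a)$ over the $i$th list.

For $A\le|a|\le A^2$, a mode of the second kind gives $d_i(a)^2\le\frac344^j\le\gamma a^2$. For $|a|\ge A^2$, the last mode gives $d_i(a)^2\le\gamma a^2/4+A\le\gamma a^2$. For $|a|\le A$, the modes of the first kind give
\[
d_i(a)^2\le e^\Delta(1+a^2)\dist\big(\arsinh a,\ \Delta(\mathbb Z+i/N)\big)^2 .
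\]
The average of this squared distance over $i$ is $\Delta^2(\frac1{12}+O(1/N))$. Hence, for every $a$,
\begin{equation}\label{eq:lists}
\frac1N\sum_{i=1}^Nd_i(a)^2\le\big(1+O(\sqrt\gamma)\big)\gamma\,(1+a^2).
\end{equation}

Divide $[0,T]$ into $N$ equal epochs. In epoch $i$, first set $u=0$ for a time $\ell=T^{1/4}$. Then form $\hat a=q/\ell$, store the index of a mode in the $i$th list that minimizes $d_{m,k}(\hat a)$, and use that mode for the rest of the epoch. This strategy satisfies (M1) and (M2). By the Lipschitz bound, the chosen mode has $d_{m,k}(a)\le d_i(a)+2|\hat a-a|$.

In the remaining estimates $T$ is large, and $C$ may depend on $\gamma$ but not on $a$ or $T$. If $E\,q^2\le C(1+a^2)$ at the start of an epoch, then $E\,q^2\le C\ell^2(1+a^2)$ while the control is off, and $E(\hat a-a)^2\le C(1+a^2)/\ell$. Each mode contracts at exponential rate at least $1$, so $E\,q^2\le C(1+a^2)$ again at the end of the epoch. The periods without control and the transients of the modes together cost at most $C\ell^3(1+a^2)=o(T)(1+a^2)$. Consequently,
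\[
\frac{J_\Q(a)}T\le1+a^2+\frac1N\sum_{i=1}^Nd_i(a)^2+o(1)(1+a^2)
\]
as $T\to\infty$, uniformly in $a$. Together with \eqref{eq:lists} and \eqref{eq:longopp}, this proves the upper bound.
\end{proof}

\section{Conclusions and problems for further study}

The real number stored by the optimal strategies of~\cite{FGRW} cannot be replaced by any finite memory without loss. On a fixed horizon, the loss with $n$ states has order $n^{-4/3}$ for each of the three regrets. On long horizons, a controller with no memory pays $25\%$ more than an informed opponent in the worst case, and nonlinear, time-varying or randomized feedback does not lower this limit. With many states, the long-horizon excess multiplicative regret is of order $(\log n/n)^2$. For a given small excess, a controller with a fixed deadline therefore needs more memory than one with unlimited time.

We have not shown that $n^{4/3}(\MR_n(T)-\MR_\infty(T))$ converges, and we do not know the exact long-horizon regret even for $n=2$. Our constructions rely on the clock, and the one for a fixed horizon also uses random rounding. It would be interesting to know the rates without these resources. Finally, for the dynamics $dq=(aq+u)\,dt+dW$, the posterior in~\cite{CEFR1} depends on two running integrals. We do not know how many states that problem requires.

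\end{document}
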